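# A Hyperplane-Based Algorithm for Exact Blind Hyperspectral Unmixing Down to the Optimal Dominance Level 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind hyperspectral unmixing (HU) asks for the $N$ vertices of a simplex, given $L$ mixed pixels inside it. The HyperCSI algorithm of Lin, Chi, Wang and Chan builds this simplex from $N(N-1)$ active pixels in $O(N^2L)$ operations. Its identifiability theorem, however, requires noiseless i.i.d. pixels that fill the whole simplex as $L\to\infty$. We replace these hypotheses with a deterministic condition on at most $N(N-1)$ pixels: for each ordered pair of materials, some pixel lacks the first and has abundance at least $\beta$ of the second. For every $N\ge3$, this condition guarantees identifiability if and only if $\beta>2/3$. For every such $\beta$, a deterministic polynomial-time algorithm recovers the endmembers exactly, even on data whose minimum-volume enclosing simplex is wrong. Under small adversarial noise and approximate absence, its error is minimax optimal up to an absolute constant. On random data it needs $O(N^2L)+o(L)$ operations. This extends the earlier guarantee to dependent pixels bounded away from purity, and gives a convergence rate for Dirichlet abundances.

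## I. Introduction

A hyperspectral pixel usually records several materials at once. Blind HU seeks their spectra (endmembers) and their proportions (abundances) from the pixels alone. If every material has a pure pixel, the problem is solvable in polynomial time [2].

Without pure pixels, the standard approach is Craig's criterion [3], which selects the enclosing simplex of least volume. It is correct when the abundances are sufficiently scattered [4], [5], and stable under a stronger form of that condition [6], but the optimization is NP-hard in general [7]. The inscribed-ellipsoid method [8] also relies on scattering. Facet-based methods make other assumptions. Ge and Zou [9] need faces on which one pixel is interior to the convex hull of the others. Abdolali and Gillis [10] need each true facet to carry more pixels than any other facet of the data hull. Sample-complexity bounds are available for pixels drawn from the whole simplex [11]–[13].

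Lin, Chi, Wang and Chan [1] proposed HyperCSI, which estimates each bounding hyperplane from $N-1$ active pixels, one near each of its vertices. Their main result [1, Theorem 2] assumes no noise, $L\to\infty$, and i.i.d. abundances with a Dirichlet (or other positive) density. It concludes that HyperCSI returns Craig's simplex, and that this is the true simplex, with probability one (w.p.1). Those hypotheses supply arbitrarily pure pixels, and the proof uses them. This leaves a question: *How pure must the $N(N-1)$ active pixels be for the endmembers to be recoverable?*

We show that the answer is an abundance above $2/3$, whatever the value of $N$. We attain this level with a new algorithm, hyperplane-based dominant-pixel simplex identification (HyperDSI). A new algorithm is needed: HyperCSI can fail at every level below $1$, and Craig's criterion at every level below $1-1/(N-1)$.

Two earlier results are closest to our condition. Its qualitative form, in which the second material need only be present, is a known necessary condition for uniqueness [14], [9]. Also, Craig's criterion is known to succeed if every ordered pair of materials is mixed in a pixel containing nothing else, at a level above $2/3$ for $N=3$ or above $1/2$ for $N\ge4$ [4]. Thus identifiability for $N=3$ is known. Those pixels have $N-2$ zero abundances, whereas ours need only one. To our knowledge, no earlier identifiability result covers our condition for a fixed $\beta<1$ and all $N$.

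Section II gives the model. Section III develops the algorithm and states its guarantees. Section IV gives a lower bound and comparisons, and Section V concludes. The theorems are proved in the Appendix.

*Notation.* $\mathcal I_N=\{1,\dots,N\}$, $\mathbf e_i$ is a unit vector, and $\mathbf 1$ is the all-one vector. $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the $\ell_1$ norm or the matrix norm it induces. For a finite set $\mathcal Y$, $\|f\|_{\mathcal Y}=\max_{\mathcal Y}|f|$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. Simplex Geometry and Signal Model

### A. Geometric Preliminaries

Let $N\ge3$, and let $\mathcal T\subset\mathbb R^{N-1}$ be a simplex with affinely independent vertices $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N$. Its barycentric coordinates $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_N)^T$ are the affine functions with $\boldsymbol\lambda(\boldsymbol\alpha_j)=\mathbf e_j$. Its hyperplanes are $\mathcal H_i=\{\lambda_i=0\}$. Every affine function satisfies $f=\sum_jf(\boldsymbol\alpha_j)\lambda_j$.

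A hyperplane is *$\delta$-close* to $\mathcal H_i$ if it is the zero set of an affine $f$ with $|f-\lambda_i|\le\delta$ at every $\boldsymbol\alpha_j$. Vertex estimates are assessed by

$$\mathrm{err}=\min_\pi\max_k\|\boldsymbol\lambda(\hat{\boldsymbol\alpha}_{\pi(k)})-\mathbf e_k\|_1,$$

where $\pi$ ranges over permutations. The Euclidean vertex error is at most $\mathrm{err}\cdot\operatorname{diam}\mathcal T$.

**Proposition 1.** *Let $\widehat{\mathcal H}_i$ be $\delta_i$-close to $\mathcal H_i$ for each $i$, with $\delta=\sum_i\delta_i\le1/4$. Then these hyperplanes bound a simplex with barycentric coordinates $\mathbf G\boldsymbol\lambda$, where $\|\mathbf G-\mathbf I\|_1\le4\delta$ and $\|\mathbf G^{-1}-\mathbf I\|_1\le4\delta$. Its vertices have $\mathrm{err}\le4\delta$.*

*Proof:* The defining functions form a vector $(\mathbf I+\mathbf E)\boldsymbol\lambda$ with $\|\mathbf E\|_1\le\delta$. Let $\mathbf B=(\mathbf I+\mathbf E)^{-1}$, and let $\mathbf D$ be the diagonal matrix of its column sums. Both are within $4\delta/3\le1/3$ of $\mathbf I$. The matrix $\mathbf G=\mathbf D(\mathbf I+\mathbf E)$ is invertible and satisfies $\mathbf 1^T\mathbf G=\mathbf 1^T$. Hence $\mathbf G\boldsymbol\lambda$ are barycentric coordinates with the required zero sets, and the vertices satisfy $\boldsymbol\lambda(\hat{\boldsymbol\alpha}_k)=\mathbf G^{-1}\mathbf e_k$. Finally, $\|\mathbf G-\mathbf I\|_1\le8\delta/3$ and $\|\mathbf G^{-1}-\mathbf I\|_1=\|(\mathbf B-\mathbf D)\mathbf D^{-1}\|_1\le4\delta$. ∎

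### B. Signal Model and Dominant Pixels

The pixels are $\mathbf x[n]=\mathbf A\mathbf s[n]+\mathbf w[n]\in\mathbb R^M$, $n\in\mathcal I_L$. We always assume:

- **(A1)** $s_i[n]\ge0$ for all $i,n$.
- **(A2)** $\mathbf 1^T\mathbf s[n]=1$ for all $n$.
- **(A3)** $\mathbf A\in\mathbb R_+^{M\times N}$ has rank $N$, and $L\ge N$.

As in [1], we work with dimension-reduced (DR) data

$$\tilde{\mathbf x}[n]=\sum_is_i[n]\boldsymbol\alpha_i+\tilde{\mathbf w}[n]\in\mathbb R^{N-1}.$$

Any affine reduction that keeps the endmembers affinely independent is allowed. Let $\mathcal X$ be the indexed set of DR pixels, and write $\mathbf s(\mathbf p)$ for the abundances of $\mathbf p\in\mathcal X$. The noise may be adversarial, and its size is

$$\nu=\max_{\mathbf p\in\mathcal X}\|\boldsymbol\lambda(\mathbf p)-\mathbf s(\mathbf p)\|_1.$$

For a level $\beta$ and a subset $\mathcal Y\subseteq\mathcal X$, define the *gaps*

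$$\epsilon_i(\mathcal Y)=\max_{k\ne i}\ \min\{s_i(\mathbf p):\mathbf p\in\mathcal Y,\ s_k(\mathbf p)\ge\beta\},\qquad\epsilon_i=\epsilon_i(\mathcal X),$$

with $\min\emptyset=\infty$. The data are **$\beta$-dominant** if every $\epsilon_i$ is zero. That is, for all $i\ne k$, some pixel has $s_i=0$ and $s_k\ge\beta$. The other abundances of that pixel, and all other pixels, are unrestricted.

For $\beta\in(2/3,1]$ we use

$$\Delta=3\beta-2,\qquad\kappa=\frac{1-\beta}{\beta}\le\frac{1-\Delta}2,\qquad\theta=\frac{\kappa}{1-\kappa}\le1-\Delta.\tag{1}$$

The algorithm starts from a *pilot set* $\mathcal Y\subseteq\mathcal X$, which may be all of $\mathcal X$. Put $\eta=\nu+\max_i\epsilon_i(\mathcal Y)$. Fact 1 and Propositions 2–5 assume $\eta\le1/12$.

**Fact 1.** *Every affine $f$ satisfies $\max_j|f(\boldsymbol\alpha_j)|\le4\|f\|_{\mathcal Y}$.*

Indeed, let $k$ attain the maximum. A pixel with $s_k\ge\beta$ has $|f(\mathbf p)|\ge(2\beta-1-\nu)|f(\boldsymbol\alpha_k)|\ge|f(\boldsymbol\alpha_k)|/4$.

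## III. Hyperplane-Based Dominant-Pixel Simplex Identification

The algorithm rests on an asymmetry. If a normalized nonnegative affine function falls below the matching abundance function at one pixel, it must exceed it by more at another. This lets us shrink a convex set of candidates around each abundance function without knowing which pixels are dominant. The resulting coarse simplex defines $N$ regions, in which we then locate the active pixels.

### A. Characterization of the True Hyperplanes

Let $\mathcal F$ be the set of affine $f$ with $f\ge0$ on $\mathcal Y$ and $\max_{\mathcal Y}f=1$. For $f,h\in\mathcal F$, define

$$d(f,h)=\max_{\mathcal Y}(f-h)\ge0,$$

so that $\|f-h\|_{\mathcal Y}=\max\{d(f,h),d(h,f)\}$. The functions to be found are

$$g_i=\frac{\lambda_i+\nu}{\max_{\mathcal Y}(\lambda_i+\nu)}\in\mathcal F.$$

Fix $\mathbf y_i\in\mathcal Y$ with $g_i(\mathbf y_i)=1$. With $\mu_i=\max_{\mathcal Y}s_i\ge\beta$, we have $s_i=\mu_ig_i+O(\eta)$ on $\mathcal Y$. Call $i$ a *top index* of $f$ if $f(\boldsymbol\alpha_i)=\max_jf(\boldsymbol\alpha_j)$.

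**Proposition 2.** *Let $f\in\mathcal F$ and $i\in\mathcal I_N$.*

*(a) If $f(\mathbf y_i)=1$ or $i$ is a top index of $f$, then $d(g_i,f)\le\theta\,d(f,g_i)+O(\eta)$.*

*(b) If $i$ is a top index of $f$, then $d(g_i,f)\le\kappa+O(\eta)$.*

*(c) If $i$ is not a top index of $f$, then $d(f,g_i)\ge1-\kappa-O(\eta)$.*

*Proof:* Put $q_j=f(\boldsymbol\alpha_j)$, $t=\max_{j\ne i}q_j$ and $b=\min_{j\ne i}q_j$. Fact 1 gives $|q_j|\le4$, so $f=\sum_jq_js_j+O(\eta)$ on $\mathcal Y$. For each $k\ne i$, some $\mathbf p\in\mathcal Y$ has $s_k\ge\beta$ and $s_i\le\eta$. At that pixel $g_i=O(\eta)$ and

$$\beta q_k+(1-\beta)b-O(\eta)\le f(\mathbf p)\le\beta q_k+(1-\beta)t+O(\eta).$$

Choose $k$ with $q_k=b$. Since $f\ge0$, we get $b\ge-\kappa t-O(\eta)$, and hence $t\ge-O(\eta)$. Now choose $k$ with $q_k=t$. Since $\beta-(1-\beta)\kappa=1-\kappa$, we get

$$d(f,g_i)\ge(1-\kappa)t-O(\eta).\tag{2}$$

If $i$ is not a top index, then $t=\max_jq_j\ge1-O(\eta)$, which proves (c).

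At every pixel of $\mathcal Y$,

$$(q_i+\kappa t)s_i-\kappa t-O(\eta)\le f\le q_is_i+t(1-s_i)+O(\eta).\tag{3}$$

Either hypothesis of (a) gives $1\le q_i\mu_i+t(1-\mu_i)+O(\eta)$. For the first, evaluate (3) at $\mathbf y_i$. For the second, evaluate it where $f=1$, and use $q_i\ge t$ and $s_i\le\mu_i$.

Since $1-\mu_i\le\kappa\mu_i$, the number $P=\mu_i(q_i+\kappa t)$ is therefore at least $1-O(\eta)$. Let $P'=\max\{P,1\}$. The left side of (3) and $f\ge0$ give

$$P'g_i\le f+\kappa t+O(\eta)\le P'f+\kappa t+O(\eta)\quad\text{on }\mathcal Y.$$

Thus $d(g_i,f)\le\kappa\max\{t,0\}/P'+O(\eta)$. Together with (2), this proves (a). If $q_i\ge t>0$, then $P'\ge\beta(1+\kappa)t=t$, which proves (b). For $t\le0$, (b) is immediate. ∎

Say that $h$ *undercuts* $f$ if $d(h,f)\le1/2$ and $d(h,f)<d(f,h)$. This relation depends only on the observed pixels.

**Theorem 1.** *Let the data be noiseless and $\beta$-dominant, and take $\mathcal Y=\mathcal X$. If $\beta>2/3$, then $g_1,\dots,g_N$ are exactly the members of $\mathcal F$ that no member undercuts. In particular, the data determine the endmembers up to permutation. For $\beta=2/3$ and every $N\ge3$, two different endmember sets can generate the same data from $\beta$-dominant abundances.*

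The proof is in Appendix A.

### B. Candidate Hyperplane Estimation

Fix an iteration count $J$, and put $W_m=(1-\Delta/4)^m$. For each $\mathbf y\in\mathcal Y$, start from the polytope

$$\mathcal G_0(\mathbf y)=\{f\text{ affine}:f(\mathbf y)=1,\ 0\le f\le1\text{ on }\mathcal Y\}\subseteq\mathcal F.$$

It contains the constant function $1$. While $m<J$ and $\mathcal G_m(\mathbf y)$ is nonempty, solve the linear programs

$$\ell_m(\mathbf p)=\min\{f(\mathbf p):f\in\mathcal G_m(\mathbf y)\},\qquad\mathbf p\in\mathcal Y.$$

Let $V_m(\mathbf p)$ be $\ell_m(\mathbf p)+W_{m+1}$ rounded down to a multiple of $\Delta W_m/4$, and set

$$\mathcal G_{m+1}(\mathbf y)=\{f\in\mathcal G_m(\mathbf y):f\le V_m\text{ on }\mathcal Y\}.\tag{4}$$

The rounding serves only to control bit lengths. The candidate $f_{\mathbf y}$ is a vertex of the last nonempty polytope. Write $\xi=W_J+\eta/\Delta$.

**Proposition 3.** *For every $i$, $\|f_{\mathbf y_i}-g_i\|_{\mathcal Y}=O(\xi)$.*

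*Proof:* Members of $\mathcal G_{m+1}$ lie between $\ell_m$ and $\ell_m+W_{m+1}$ on $\mathcal Y$. Hence every $\mathcal G_m$ has diameter at most $W_m$. We have $g_i\in\mathcal G_0(\mathbf y_i)$, so let $m\le J$ be the last index with $g_i\in\mathcal G_m(\mathbf y_i)$. The polytopes are nested, so $\|f_{\mathbf y_i}-g_i\|_{\mathcal Y}\le W_m$.

If $m=J$ we are done. Otherwise some $\mathbf p\in\mathcal Y$ and $f\in\mathcal G_m(\mathbf y_i)$ satisfy

$$g_i(\mathbf p)>V_m(\mathbf p)\ge f(\mathbf p)+(1-\Delta/2)W_m.$$

Proposition 2(a) and (1) give $g_i(\mathbf p)-f(\mathbf p)\le(1-\Delta)W_m+O(\eta)$. Therefore $W_m=O(\eta/\Delta)$. ∎

### C. Hyperplane Selection

Other starting pixels may give false candidates. We remove them by pairwise comparisons, in the spirit of minimum-distance selection [15]. For $f$ in the list $\mathcal L=\{f_{\mathbf y}:\mathbf y\in\mathcal Y\}$, compute once the score

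$$\sigma(f)=\max\{d(f,h)-d(h,f):h\in\mathcal L,\ d(h,f)\le1/2\}.\tag{5}$$

Then repeat the following $N$ times: select a remaining candidate $f$ of least score, and delete every $h$ with $\|h-f\|_{\mathcal Y}\le1/3$.

**Proposition 4.** *Suppose $N\xi/\Delta$ is below a sufficiently small absolute constant. After relabeling, the zero sets of the selected functions bound a simplex with barycentric coordinates $\mathbf u=\mathbf G\boldsymbol\lambda$, where*

$$\omega:=\max\{\|\mathbf G-\mathbf I\|_1,\|\mathbf G^{-1}-\mathbf I\|_1\}=O(N\xi/\Delta).$$

*Proof:* We first bound the score of $f_{\mathbf y_i}$. If $d(h,f_{\mathbf y_i})\le1/2$, then $d(h,g_i)\le1/2+O(\xi)$. Since $1-\kappa\ge(1+\Delta)/2$, Proposition 2(c) forces $i$ to be a top index of $h$. Part (a) then gives $d(g_i,h)-d(h,g_i)\le O(\eta)$. By Proposition 3, $\sigma(f_{\mathbf y_i})=O(\xi)$.

Next let $f\in\mathcal L$ have top index $i$. By Proposition 2(b), $d(f_{\mathbf y_i},f)\le\kappa+O(\xi)\le1/2$. We may therefore take $h=f_{\mathbf y_i}$ in (5), and part (a) yields

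$$\sigma(f)\ge d(f,g_i)-d(g_i,f)-O(\xi)\ge\Delta\,d(f,g_i)-O(\xi).$$

Using (a) once more,

$$\|f-g_i\|_{\mathcal Y}\le(\sigma(f)+O(\xi))/\Delta.\tag{6}$$

For $i\ne k$, a pixel with $s_i\le\eta$ and $s_k\ge\beta$ shows that $\|g_i-g_k\|_{\mathcal Y}\ge2/3-O(\eta)$.

Now argue by induction over the selections. While some $f_{\mathbf y_k}$ remains, the selected function has score $O(\xi)$. By (6), it is within $O(\xi/\Delta)\le1/12$ of some $g_i$. This index is new, since otherwise the function would already have been deleted. For every index $k$ still unused, $f_{\mathbf y_k}$ is at distance at least $1/2-O(\eta)>1/3$ from it and survives.

Thus one function is selected for each $g_i$. By Fact 1, its zero set is $O(\xi/\Delta)$-close to $\mathcal H_i$. Proposition 1 completes the proof. ∎

### D. Active Pixel Search and Abundance Estimation

Let $\mathbf v_1,\dots,\mathbf v_N$ be the vertices of the coarse simplex. Define the disjoint regions

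$$\mathcal R_k=\{\mathbf p\in\mathcal X:\|\mathbf u(\mathbf p)-\mathbf e_k\|_1\le3/4\}.$$

For each $i$, choose nonempty working sets $\mathcal R_k^{(i)}\subseteq\mathcal R_k$, $k\ne i$. Starting from $f^0=u_i$, iterate

$$f^{m+1}=f^m-\sum_{k\ne i}\Big(\min_{\mathcal R_k^{(i)}}f^m\Big)u_k,\qquad0\le m<J.\tag{7}$$

The active pixel $\mathbf p_k^{(i)}$ is a minimizer of $f^J$ on $\mathcal R_k^{(i)}$, and $\widehat{\mathcal H}_i=\operatorname{aff}\{\mathbf p_k^{(i)}:k\ne i\}$. Taking one extreme pixel per region is the idea of [1]. The recursion (7) is analyzed by a maximum-norm contraction, as in value iteration [16].

**Proposition 5.** *Let $\nu,\omega\le1/50$. Then $\mathcal R_k$ contains every pixel with $s_k\ge\beta$. Put*

$$\zeta_i=\max_{k\ne i}\Big|\min_{\mathcal R_k^{(i)}}\lambda_i\Big|.$$

*The $N-1$ pixels $\mathbf p_k^{(i)}$ are affinely independent and satisfy*

$$|\lambda_i(\mathbf p_k^{(i)})|\le17\zeta_i+2(3/4)^J.\tag{8}$$

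*Moreover, $\widehat{\mathcal H}_i$ is $O(\zeta_i+(3/4)^J)$-close to $\mathcal H_i$.*

*Proof:* Every pixel has $\|\mathbf u-\mathbf s\|_1\le\nu+\omega(1+\nu)\le1/12$. If $s_k\ge\beta$, then $\|\mathbf s-\mathbf e_k\|_1<2/3$. This proves the first claim.

For affine $\phi$, write $|\phi|_v=\max_j|\phi(\mathbf v_j)|$. The definition of $\mathcal R_k$ gives

$$|\phi(\mathbf p)-\phi(\mathbf v_k)|\le\tfrac34|\phi|_v,\qquad\mathbf p\in\mathcal R_k.\tag{9}$$

Let $f^*=\lambda_i/\lambda_i(\mathbf v_i)$, where $|\lambda_i(\mathbf v_i)-1|\le\omega$, and let $\phi^m=f^m-f^*$. Then $\phi^m(\mathbf v_i)=0$ and $|\phi^0|_v\le1$. For $k\ne i$, (7) and (9) give

$$|\phi^{m+1}(\mathbf v_k)|=\Big|\phi^m(\mathbf v_k)-\min_{\mathcal R_k^{(i)}}(f^*+\phi^m)\Big|\le\tfrac34|\phi^m|_v+2\zeta_i.$$

Hence $|\phi^J|_v\le(3/4)^J+8\zeta_i$. By (9), a minimizer of $f^J$ on $\mathcal R_k^{(i)}$ minimizes $f^*$ there to within $\frac32|\phi^J|_v$. This gives (8).

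If $\phi(\mathbf v_i)=0$, then (9) also gives

$$|\phi|_v\le4\max_{k\ne i}|\phi(\mathbf p_k^{(i)})|.\tag{10}$$

So no nonzero affine function vanishes at $\mathbf v_i$ and at all the $\mathbf p_k^{(i)}$, and these $N$ points are affinely independent. Let $\hat f$ be the affine function equal to $1$ at $\mathbf v_i$ and to $0$ on $\widehat{\mathcal H}_i$. Apply (10) and (8) to $\phi=\hat f-f^*$, and note that $|\phi(\boldsymbol\alpha_j)|\le(1+\omega)|\phi|_v$. The function $\lambda_i(\mathbf v_i)\hat f$ then shows the claimed closeness. ∎

The endmember estimates are the points $\hat{\boldsymbol\alpha}_k=\bigcap_{i\ne k}\widehat{\mathcal H}_i$. The abundance estimates are the barycentric coordinates of the pixels in that simplex. In the notation of Proposition 1, their $\ell_1$ error is at most $\nu+4\delta(1+\nu)$.

**Table I. Pseudo-code for HyperDSI**

| Step | Operation |
|---|---|
| Given | DR data $\mathcal X$, level $\beta$, pilot set $\mathcal Y$, iteration count $J$. |
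| 1 | Compute $f_{\mathbf y}$ by (4) for every $\mathbf y\in\mathcal Y$. |
| 2 | Select $N$ candidates using (5), and compute $\mathbf u$. |
| 3 | Form the regions $\mathcal R_k$ and working sets $\mathcal R_k^{(i)}$. |
| 4 | Run (7) for every $i$ to obtain the active pixels and $\widehat{\mathcal H}_i$. |
| Output | The vertices and barycentric coordinates of the resulting simplex. |

The algorithm reports failure if a step is undefined. We consider two settings.

- *Full mode:* $\mathcal Y=\mathcal X$ and $\mathcal R_k^{(i)}=\mathcal R_k$.
- *Fast mode:* $\mathcal Y$ consists of the first $\lceil L^{1/4}\rceil$ pixels, and $J=\lceil\log^2L\rceil$. The set $\mathcal R_k^{(i)}$ holds the $\lceil L/(NJ)\rceil$ pixels of $\mathcal R_k$ with least $u_i$, or all of $\mathcal R_k$ if it has fewer.

### E. Identifiability and Complexity of HyperDSI

The main result, proved in Appendix B, makes no statistical assumption.

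**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\beta\in(2/3,1]$, and suppose*

$$\nu+\max_i\epsilon_i\le c\Delta^2/N,\qquad J\ge C\Delta^{-1}\log(N/\Delta).$$

*Then HyperDSI in full mode satisfies the following, after relabeling.*

*(a) Each $\widehat{\mathcal H}_i$ is $C(\epsilon_i+\nu+(3/4)^J)$-close to $\mathcal H_i$, and*

$$\mathrm{err}\le C\sum_{i=1}^N\big(\epsilon_i+\nu+(3/4)^J\big).$$

*(b) If the data are noiseless and $\beta$-dominant, the endmembers and abundances are recovered exactly once $2(3/4)^J$ is less than the smallest positive abundance.*

*(c) For rational DR data and $\beta$, the running time is polynomial in $J$ and the input length. Exact recovery in (b) takes time polynomial in $1/\Delta$ and the input length.*

For random data, the Dirichlet hypothesis of [1] can be weakened to the following.

- **(A4′)** The sequence $\mathbf s[n]$ is stationary and ergodic, and $\Pr\{s_k\ge\beta,\ s_i\le\epsilon\}>0$ for all $i\ne k$ and $\epsilon>0$.

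**Theorem 3.** *Fix $N$ and $\beta\in(2/3,1)$. Assume (A4′) and no noise, and let $L\to\infty$. HyperDSI in fast mode uses $O(N^2L)+o(L)$ arithmetic operations, and $\mathrm{err}\to0$ w.p.1.*

*In particular, let the abundances be i.i.d. Dirichlet with any positive parameters $\gamma_1,\dots,\gamma_N$, conditioned on $\|\mathbf s\|\le\rho$, where $\rho^2>\beta^2+(1-\beta)^2/(N-2)$. Then (A4′) holds. Moreover, w.p.1, for all large $L$, each $\widehat{\mathcal H}_i$ is $K(\log L/L)^{1/\gamma_i}$-close to $\mathcal H_i$. Here $K$ depends only on the distribution and on $\beta$.*

The proof is in Appendix C.

**Remark 1.** Every i.i.d. law with positive density on the simplex satisfies (A4′). For such laws the closed convex hull of the infinite sample is $\mathcal T$ w.p.1, so Craig's simplex of that sample is also $\mathcal T$. HyperDSI therefore has the full guarantee of [1, Theorem 2], at the same leading order of cost. The choice $\rho=1$ is the unconditioned Dirichlet law. The abundance laws simulated in [1], with $N=6$ and $\rho\in\{0.8,0.9\}$, lie outside the theorem of [1] but are covered here with $\beta=0.7$.

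**Remark 2.** The $o(L)$ term depends on $N$. The bound that is polynomial jointly in $N$ and $L$ is Theorem 2(c). Dominance does not subsume sufficient scattering, which can hold with all abundances below $2/3$. For uniform abundances, dominant pixels require $L$ exponential in $N$, and the moment method of [11] needs fewer samples.

## IV. Optimality and Comparison with Other Methods

### A. Optimality of the Error Bound

As $J$ grows, the bound on $\mathrm{err}$ in Theorem 2(a) is optimal up to an absolute constant, including its dependence on $N$.

**Proposition 6.** *Let $\bar\epsilon_i,\bar\nu\ge0$ and $\tau_i=\bar\epsilon_i+\bar\nu/2$, with $\tau=\sum_i\tau_i\le1-\beta$. Every estimator has $\mathrm{err}\ge2\tau/3$ on some instance with $\nu\le\bar\nu$ and $\epsilon_i\le\bar\epsilon_i$ for all $i$.*

*Proof:* Put $\mathbf z_k=(1-\tau)\mathbf e_k+(\tau_1,\dots,\tau_N)^T$. For each pair $i\ne k$, include a pixel with $\boldsymbol\lambda=\mathbf z_k$. These data arise from $\mathcal T$ with abundances $\mathbf z_k+\frac{\bar\nu}2(\mathbf e_k-\mathbf e_i)$, within the stated bounds. They are also noiseless pure pixels of the smaller simplex whose vertices have coordinates $\mathbf z_k$.

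Barycentric distances for $\mathcal T$ are $1-\tau$ times those for the smaller simplex. Choose $k$ with $\tau_k\le\tau/3$. Then $\|\mathbf z_j-\mathbf e_k\|_1\ge2(\tau-\tau_k)\ge4\tau/3$ for every $j$. By the triangle inequality, the errors on the two instances sum to at least $4\tau/3$. ∎

### B. Comparison with Craig's Criterion

**Proposition 7.** *If $2/3<\beta<1-1/(N-1)$, there are noiseless $\beta$-dominant data for which $\mathcal T$ is not a minimum-volume enclosing simplex. For fixed $\beta$, the minimum volume can be exponentially smaller in $N$ than that of $\mathcal T$.*

*Proof:* Use the abundances $\mathbf e_1$, $\mathbf e_2$ and $\beta\mathbf e_k+(1-\beta)\mathbf e_j$, for $k\ge3$ and $j\in\{1,2\}$. They are $\beta$-dominant. For $0<t<1$, every pixel lies in the simplex

$$\lambda_2,\dots,\lambda_N\ge0,\qquad(1-t)\lambda_2+(1+t\kappa)\sum_{k\ge3}\lambda_k\le1.$$

Its volume relative to $\mathcal T$ is $(1-t)^{-1}(1+t\kappa)^{2-N}$. This is below $1$ for small $t$, since $(N-2)\kappa>1$. Taking $t=1/2$ gives the second claim. ∎

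These data violate every sufficient condition for Craig's criterion, including sufficient scattering. They also violate the hypothesis of [9], because every pixel is an extreme point and only two are pure. They violate that of [10], because $\mathcal H_1$ contains only $N-1$ pixels, the fewest possible on a facet of the data hull.

### C. Comparison with HyperCSI

HyperCSI centers open balls at $N$ pixels, with radius $r$ equal to half the least distance between centers. Each of its hyperplanes is parallel to one through $N-1$ pixels taken from different balls [1, Section III].

**Proposition 8.** *For $N=3$ and every $\beta\in(2/3,1)$, there are noiseless $\beta$-dominant data on which HyperCSI fails, whichever pixels are used as centers.*

*Proof:* Take vertices $(0,a)$, $(0,-a)$ and $(1,0)$. Use the abundances $b_{kj}\mathbf e_k+(1-b_{kj})\mathbf e_j$, $k\ne j$, with six distinct numbers $b_{kj}\in[\beta,1)$. Two pixels have the same $s_i$ only when both lie on $\mathcal H_i$. Exact recovery therefore requires the two pixels on each edge to lie in different balls. In particular, the balls must cover all six pixels.

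The two pixels on $\mathcal H_3$ have abscissa $0$. The centers of their balls have abscissas in $[0,r)$ and ordinates in $[-a,a]$. Thus $2r\le r+2a$, so $r\le2a$. But the pixels have five distinct abscissas that do not depend on $a$. For small $a$, three such balls cannot cover them. ∎

## V. Conclusions

We have replaced the asymptotic identifiability theorem for HyperCSI with a finite-sample guarantee that needs no pure pixels.

- Pairwise dominance above $2/3$ identifies the endmembers, and this level is optimal for every $N\ge3$.
- HyperDSI is deterministic, and it is exact in polynomial time at every fixed level above $2/3$.
- Its error under small noise and gaps is optimal up to an absolute constant.
- On random data it keeps the leading cost $O(N^2L)$.

The running time grows with $1/(3\beta-2)$, and we do not know whether this is necessary. We have not evaluated the algorithm numerically.

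## Appendix

### A. Proof of Theorem 1

Here $\eta=0$. Let $f\in\mathcal F\setminus\{g_1,\dots,g_N\}$ have top index $i$. Proposition 2 gives

$$d(g_i,f)\le\min\{\kappa,\ \theta\,d(f,g_i)\}.$$

If $d(f,g_i)=0$, then $f=g_i$ by Fact 1, which is excluded. Since $\kappa<1/2$ and $\theta<1$, it follows that $g_i$ undercuts $f$.

Conversely, suppose $d(h,g_i)\le1/2$. Since $1/2<1-\kappa$, Proposition 2(c) shows that $i$ is a top index of $h$. Part (a) gives $d(g_i,h)\le d(h,g_i)$, so $h$ does not undercut $g_i$. The data therefore determine the $g_i$, whose zero sets determine $\mathcal T$.

For $\beta=2/3$, we extend the classical hexagon example (see [14]). Use the six permutations of $(2/3,1/3,0)$ in the first three coordinates, together with $\mathbf e_4,\dots,\mathbf e_N$. These abundances are $2/3$-dominant. The block diagonal matrix

$$\mathbf Q=\operatorname{diag}\big(\tfrac23\mathbf 1\mathbf 1^T-\mathbf I_3,\ \mathbf I_{N-3}\big)$$

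permutes them, satisfies $\mathbf Q^2=\mathbf I$, and is not a permutation matrix. Both $\mathbf A=\mathbf I+\mathbf 1\mathbf 1^T$ and $\mathbf A\mathbf Q=\mathbf Q+\mathbf 1\mathbf 1^T$ satisfy (A3), and $\mathbf A\mathbf s[n]=(\mathbf A\mathbf Q)(\mathbf Q\mathbf s[n])$. ∎

### B. Proof of Theorem 2

We have $W_J\le(\Delta/N)^{C/4}$. For $C\ge4$, this gives $N\xi/\Delta\le c+3^{1-C/4}$. So for small $c$ and large $C$, Proposition 4 applies and $\nu,\omega\le1/50$.

By Proposition 5, $\mathcal R_k$ contains every pixel with $s_k\ge\beta$. Hence $-\nu\le\min_{\mathcal R_k}\lambda_i\le\epsilon_i+\nu$ for $k\ne i$, so $\zeta_i\le\epsilon_i+\nu$. The same proposition gives the hyperplane bounds in (a). Since $(3/4)^J\le W_J$, those bounds sum to $O(N\xi)\le1/4$. Proposition 1 then gives the bound on $\mathrm{err}$.

In case (b), $\zeta_i=0$. By (8), each $s_i(\mathbf p_k^{(i)})$ is less than the smallest positive abundance, so it is zero. The active pixels are affinely independent, so $\widehat{\mathcal H}_i=\mathcal H_i$.

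For (c), Step 1 solves $O(JL^2)$ linear programs in $N$ variables. Keeping only the least upper bound at each pixel leaves $O(L)$ constraints in each. Because of the rounding, all their coefficients have bit length polynomial in $J$ and the input length. The same then holds for the candidates and for $\mathbf u$.

If $Z$ is a common denominator of the numbers $u_j(\mathbf p)$, the coefficients of $f^m$ in the basis $\mathbf u$ are bounded and have common denominator $Z^m$. The remaining steps are comparisons and linear systems. Thus the running time is polynomial.

Finally, in case (b) every $\mathcal H_i$ is spanned by input pixels. The true abundances therefore have polynomial bit length. A value of $J$ polynomial in $1/\Delta$ and the input length meets both requirements on $J$. ∎

### C. Proof of Theorem 3

A linear program with a fixed number of variables and $m$ constraints can be solved in a number of arithmetic operations linear in $m$ [17]. Rounding can be done by bisection. Steps 1 and 2 thus cost $O(J|\mathcal Y|^3+J^2|\mathcal Y|^2)=o(L)$, with a constant depending on $N$ and $\beta$.

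Step 3 costs $O(N^2L)$, using linear-time selection of order statistics [18]. Step 4 evaluates $O(J)$ affine functions on each of $N(N-1)$ sets of size at most $\lceil L/(NJ)\rceil$. This costs $O(N^2L+N^3J)$. Computing the output costs $O(N^2L+N^4)$. The operation count follows.

By (A4′) and the ergodic theorem, $\eta\to0$ w.p.1. Also, $W_J$ decays faster than any power of $L$. Propositions 4 and 5 therefore apply for all large $L$, and $\omega\to0$. On $\mathcal X$ we have $|u_i-s_i|\le\omega$. The set $\mathcal R_k^{(i)}$ contains a minimizer of $u_i$ over $\mathcal R_k$, so $\zeta_i\le\epsilon_i+2\omega\to0$. Propositions 5 and 1 give $\mathrm{err}\to0$.

Now consider the conditioned Dirichlet law. From here on, constants may depend on this law and on $\beta$. Fix $i\ne k$. Take the point with $s_i=0$, with $s_k$ slightly above $\beta$, and with all other coordinates equal. Its norm is less than $\rho$, and near it the density is comparable to $s_i^{\gamma_i-1}$. Before conditioning, $s_i$ has a beta distribution with first parameter $\gamma_i$. Hence, for small $\epsilon$,

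$$a\epsilon^{\gamma_i}\le\Pr\{s_k\ge\beta,\ s_i\le\epsilon\}\le\Pr\{s_i\le\epsilon\}\le a'\epsilon^{\gamma_i},\tag{11}$$

with $a,a'>0$. This proves (A4′) and gives $\Pr\{\epsilon_i>\epsilon\}\le N\exp(-aL\epsilon^{\gamma_i})$. By the Borel–Cantelli lemma, w.p.1 and for all large $L$,

$$\epsilon_i\le\big(2\log L/(aL)\big)^{1/\gamma_i}.\tag{12}$$

The same bound holds for the pilot set, with $|\mathcal Y|$ in place of $L$. By Proposition 4, there is a constant $b>0$ such that eventually $\epsilon_i+2\omega\le L^{-b}$.

Choose $\mathbf p\in\mathcal R_k$ with $s_i(\mathbf p)\le\epsilon_i$. Every pixel with $u_i\le u_i(\mathbf p)$ then has $s_i\le L^{-b}$. By (11), Hoeffding's inequality and the Borel–Cantelli lemma, w.p.1 the number of pixels with $s_i\le L^{-b}$ is eventually at most

$$a'L^{1-b\gamma_i}+L^{2/3}<L/(NJ).$$

Thus $\mathbf p\in\mathcal R_k^{(i)}$. This holds for every $k\ne i$, so $\zeta_i\le\epsilon_i$. Proposition 5 and (12) give the stated rate. ∎
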